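# Sharp error tolerances for the inexact proximal point algorithm in quasiconvex multiobjective optimization on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact proximal point algorithm of Amir and Petrot for $m$ locally Lipschitz quasiconvex objectives on a closed convex subset of a Hilbert space. We assume that the proximal parameters are bounded away from zero and infinity, and that some feasible point is at least as good as all iterates. We prove that the iterates converge weakly to a Pareto–Clarke critical point if the relative error tolerances $\sigma_k$ tend to zero and their nonincreasing rearrangement satisfies
$$\sum_k \frac{(\sigma_k^*)^{q}}{\sqrt k}<\infty,\qquad q=\frac{2^{m+1}-1}{2^{m+1}-2}.$$
This admits tolerances that are not even square summable. For convex objectives, $\sum_k(\sigma_k^*)^2/k<\infty$ suffices and the limit is a weak Pareto solution. For every $m$, both conditions are exact among nonincreasing tolerances: if one fails, the iterates can escape to infinity on an infinite-dimensional problem of the corresponding class.

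**Keywords:** Multiobjective optimization; quasiconvex functions; proximal point algorithm; relative error; Pareto–Clarke critical point.

**AMS Subject Classification:** 90C29, 90C26, 65K05.

## 1. Introduction

Many problems in design and decision making involve several criteria that cannot be minimized simultaneously. One then looks for points at which they cannot all be improved. Proximal methods approach such points through regularized subproblems. Since these are solved only approximately, it matters how much error can be allowed without losing convergence.

Let $I=\{1,\dots,m\}$. For $y,z\in\mathbb R^m$, write $y\preceq z$ if $y_i\le z_i$ for all $i\in I$, and $y\prec z$ if all these inequalities are strict. We consider
$$\min_{x\in C}F(x),\tag{1.1}$$
where $C$ is a nonempty closed convex subset of a real Hilbert space $H$ and $F=(f_1,\dots,f_m):H\to\mathbb R^m$.

Summable relative error tolerances $\sigma_k$ were introduced by Rockafellar [15] in 1976. In 1999, Solodov and Svaiter [16] allowed a constant tolerance by adding a correction step. Gárciga Otero et al. [10] showed in 2001 that, without this step, a constant tolerance can cause divergence even in convex minimization. Bonnel et al. [5] extended the proximal method to convex vector problems in 2005. Apolinário et al. [2] treated quasiconvex objectives in 2016, and Bento et al. [3] treated locally Lipschitz objectives in 2018.

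In 2020, Amir and Petrot [1] proposed an inexact version of the method of [3]. Their full convergence result [1, Theorem 4.2] concerns locally Lipschitz quasiconvex objectives on $\mathbb R^n$, under a completeness assumption, and requires $\sum\sigma_k<\infty$. In 2024, Bento et al. [4] studied the exact method in Hilbert spaces, with convergence of the whole sequence under pseudoconvexity. More recent work on relative errors uses correction steps [9, 13] or summable tolerances [13]. The usual quasi-Fejér estimate in fact needs only $\sum\sigma_k^2<\infty$, as the proofs of [1, Theorem 4.2] and [13, Lemma 10] show. We therefore regard square summability as the condition to be improved.

In this paper we keep the algorithm of [1] unchanged and determine which nonincreasing tolerances guarantee its weak convergence in every Hilbert space. For locally Lipschitz objectives, under the parameter bounds (4.1) and assumption (H) below, the answer is as follows.

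| Objectives | Exact condition | Threshold |
|---|---|---|
| quasiconvex | $\sum\sigma_k^{q}/\sqrt k<\infty$ | $\sigma_k\asymp k^{-\alpha}$ is admissible iff $\alpha>\frac{2^m-1}{2^{m+1}-1}$ |
| convex | $\sum\sigma_k^2/k<\infty$ | $\sigma_k\asymp(\log k)^{-\alpha}$ is admissible iff $\alpha>\frac12$ |

Sufficiency is proved in Theorems 4.1 and 4.2, which also cover nonmonotone tolerances. Necessity is proved in Theorems 4.3 and 4.4. The counterexamples are infinite-dimensional, and we do not claim necessity in a fixed $\mathbb R^n$.

## 2. Preliminaries

Throughout, each $f_i$ is locally Lipschitz and quasiconvex on $H$, so its sublevel sets are closed and convex. We call $F$ convex if every $f_i$ is convex. We write $B[z,r]$ for a closed ball and $t_\pm=\max\{\pm t,0\}$.

For $\epsilon\in\mathbb R^m_+$, a point $\bar x\in C$ is an *$\epsilon$-quasi weak Pareto solution* of (1.1) if no $x\in C$ satisfies $F(x)+\|x-\bar x\|\epsilon\prec F(\bar x)$. For $\epsilon=0$ it is a *weak Pareto solution*.

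Let $f_i^\circ(x;v)$ denote the Clarke directional derivative. It is continuous and positively homogeneous in $v$, and for a convex function it is the usual directional derivative [6]. The tangent cone $T_C(\bar x)$ is the closure of $\mathbb R_+(C-\bar x)$. A point $\bar x\in C$ is *Pareto–Clarke critical* if, for each $v\in T_C(\bar x)$, some $i\in I$ satisfies $f_i^\circ(\bar x;v)\ge0$. For convex $F$, such points are weak Pareto solutions.

**Proposition 2.1.** *If $\bar x\in C$ is not Pareto–Clarke critical, there are $y\in C$ and $\beta,\tau_0>0$ such that*
$$f_i(x+\tau(y-x))\le f_i(x)-\beta\tau$$
*for all $i\in I$, all $\tau\in[0,\tau_0]$ and all $x$ near $\bar x$. In particular, weak Pareto solutions are Pareto–Clarke critical.*

*Proof.* By continuity and homogeneity, there are $y\in C$ and $\beta>0$ with $f_i^\circ(\bar x;y-\bar x)<-2\beta$ for all $i$. Thus $f_i(x+\tau(y-\bar x))\le f_i(x)-2\beta\tau$ for $x$ near $\bar x$ and small $\tau$. Replacing $y-\bar x$ by $y-x$ changes the left side by $O(\tau\|x-\bar x\|)$. □

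**Proposition 2.2** (Opial [14]). *Let $\emptyset\ne E\subset H$. If $\|x^k-z\|$ converges for every $z\in E$ and all weak subsequential limits of $\{x^k\}$ lie in $E$, then $\{x^k\}$ converges weakly to a point of $E$.*

**Proposition 2.3** (Fan, Glicksberg and Hoffman [8]). *If real convex functions $\psi_1,\dots,\psi_m$ on a convex set are nowhere all negative, then some convex combination of them is nonnegative on that set.*

From now on,
$$N=2^m-1,\qquad q=1+\frac1{2N}\le\frac32 .$$
For a sequence $\{\sigma_k\}\subset[0,1)$ tending to zero, let $\sigma_k^*$ be its $k$-th largest term, and put $M_l=\#\{k:\sigma_k>2^{-lN}\}$ for $l\ge1$.

**Proposition 2.4.** *The series $\sum_k(\sigma_k^*)^q/\sqrt k$ converges if and only if*
$$S:=\sum_{l\ge1}2^{-l(N+1/2)}\sqrt{M_l}<\infty .$$

*Proof.* We have $k\le M_l$ exactly when $2^{-lN}<\sigma_k^*$. Hence $(\sigma_k^*)^q$ is comparable to the geometric sum $\sum_{l:M_l\ge k}2^{-lNq}$, with constants depending only on $m$. Exchange the order of summation, and use $Nq=N+\frac12$ and $\sqrt M\le\sum_{k\le M}k^{-1/2}\le2\sqrt M$. □

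## 3. Necessary optimality conditions

This section concerns a single subproblem. Fix $x\in C$, $\sigma\in[0,1)$ and $\mu\in[a,b]^m$, where $0<a\le b$. The set $\Omega=\{y\in C:F(y)\preceq F(x)\}$ is closed and convex.

We call $x^+\in\Omega$ a *$\sigma$-step from $x$* if it is an $\epsilon$-quasi weak Pareto solution for $F+\frac12\|\cdot-x\|^2\mu$ on $\Omega$, for some $\epsilon\in\mathbb R^m_+$ with $\epsilon\preceq\frac\sigma2\|x^+-x\|\mu$. Put
$$v=x-x^+,\qquad d=\|v\|,\qquad \delta_i=f_i(x)-f_i(x^+)\ge0 .$$

**Proposition 3.1.** *A point $x^+\in\Omega$ is a $\sigma$-step from $x$ if and only if, whenever $x^++u\in\Omega$,*
$$\max_{i\in I}\frac{f_i(x^++u)-f_i(x^+)}{\mu_i}+\frac12\|u\|^2-\langle v,u\rangle+\frac\sigma2d\|u\|\ge0.\tag{3.1}$$

*Proof.* Enlarging $\epsilon$ weakens the requirement, so we may take $\epsilon=\frac\sigma2d\mu$. Divide the $i$-th inequality in the definition by $\mu_i$ and expand $\|u-v\|^2$. □

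In the rest of this section, $x^+$ is a $\sigma$-step and $z\in C$ satisfies $F(z)\preceq F(x^+)$. With $D=\|x-z\|$ and $D'=\|x^+-z\|$, we have
$$D'^2-D^2=2\langle v,z-x^+\rangle-d^2.\tag{3.2}$$

**Proposition 3.2.** *The following inequalities hold:*
$$\tfrac a2(1-\sigma)d^2\le\max_i\delta_i,\qquad D'^2-D^2\le\sigma dD'-d^2,\qquad (D'-D)_+\le\sigma d .$$

*Proof.* For the first, take $u=v$ in (3.1). For the second, take $u=\tau(z-x^+)$ with $0<\tau\le1$. The maximum in (3.1) is then nonpositive by quasiconvexity. Divide by $\tau$, let $\tau\downarrow0$ and use (3.2). The third follows because $D'^2-D^2\ge D'(D'-D)$ when $D'>D$. □

The next estimate is the main tool. Moving the reference point within a ball contained in a sublevel set is a familiar device in quasiconvex minimization [12] and for Fejér sequences [7]. Here the ball need not lie in $C$, and it need only lie in the sublevel sets of some of the objectives. The other objectives enter through their decrease in this step.

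**Proposition 3.3.** *Let $r>0$ and $J\subset I$. Suppose that $f_i\le f_i(x^+)$ on $B[z,r]$ for every $i\notin J$. Put $\omega=(\frac2a\max_{i\in J}\delta_i)^{1/2}$, with $\omega=0$ if $J=\emptyset$. Then*
$$D'^2-D^2+2rd\le(\sigma d+2\omega)(D'+r+d).\tag{3.3}$$

*Proof.* We may assume $d>0$. Set
$$y=z+\frac rd\,v,\qquad G=D'+r+d,\qquad A=\langle v,y-x^+\rangle=\langle v,z-x^+\rangle+rd .$$
Then $\|y-x^+\|\le G$. By (3.2), it suffices to prove $A\le(\frac\sigma2d+\omega)G$. This is clear if $\omega>d$, so let $\omega\le d$.

Consider $x_\tau=x^++\tau(y-x^+)$ for $0\le\tau\le d/(r+d)$. The last point of this segment is $(rx+dz)/(r+d)\in\Omega$, so the whole segment lies in $\Omega$. Hence $f_i(x_\tau)-f_i(x^+)\le\delta_i$ for $i\in J$. For $i\notin J$ we have $f_i(y)\le f_i(x^+)$, so $f_i(x_\tau)\le f_i(x^+)$. Therefore (3.1) gives
$$\tau\Big(A-\frac\sigma2dG\Big)\le\frac{\omega^2}2+\frac{\tau^2G^2}2 .$$
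If $\omega>0$, take $\tau=\omega/G\le d/(r+d)$. If $\omega=0$, divide by $\tau$ and let $\tau\downarrow0$. □

**Proposition 3.4.** *If $F$ is convex, there are $\gamma_i\in[0,1/a]$, independent of $z$, such that $\sum_i\gamma_i\ge1/b$ and*
$$\sum_i\gamma_i\delta_i\ge\frac{d^2}2,\qquad D'^2-D^2+2\sum_i\gamma_i\big(f_i(x^+)-f_i(z)\big)\le\sigma dD'.\tag{3.4}$$

*Proof.* By Proposition 2.3, the maximum in (3.1) may be replaced by a convex combination with fixed weights $\alpha_i$. Put $\gamma_i=\alpha_i/\mu_i$. For $y\in\Omega$, take $u=\tau(y-x^+)$, use convexity, divide by $\tau$ and let $\tau\downarrow0$. This gives
$$\sum_i\gamma_i\big(f_i(y)-f_i(x^+)\big)\ge\langle v,y-x^+\rangle-\frac\sigma2d\|y-x^+\| .$$
Now take $y=x$ and $y=z$, and use (3.2). □

## 4. Inexact proximal point algorithm

Let $\{\sigma_k\}\subset[0,1)$, let $\lambda_k>0$, and let $e^k\in\mathbb R^m$ be unit vectors with positive entries. We assume that, for some constants $a$ and $b$,
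$$0<a\le\lambda_ke_i^k\le b\qquad\text{for all } i\in I,\ k\ge1.\tag{4.1}$$
This follows from the parameter bounds in [1, Theorem 4.1].

### 4.1. Algorithm

The following is the algorithm of [1], stated in $H$.

**Initialization.** Take $x^1\in C$.

**Stopping criterion.** Stop if $x^k$ is Pareto–Clarke critical.

**Iterative step.** Put $\Omega_k=\{x\in C:F(x)\preceq F(x^k)\}$. Let $x^{k+1}$ be an $\epsilon^k$-quasi weak Pareto solution for $F+\frac{\lambda_k}2\|\cdot-x^k\|^2e^k$ on $\Omega_k$, where
$$0\preceq\epsilon^k\preceq\sigma_k\frac{\lambda_k}2\|x^{k+1}-x^k\|e^k .$$

Thus $x^{k+1}$ is a $\sigma_k$-step from $x^k$ with $\mu=\lambda_ke^k$.

### 4.2. Existence of iterates

**Proposition 4.1.** *If $F$ is bounded below on $C$, the iterative step can always be performed.*

*Proof.* The function $f_1+\frac12\lambda_ke_1^k\|\cdot-x^k\|^2$ is weakly lower semicontinuous and coercive on the nonempty closed convex set $\Omega_k$. It therefore has a minimizer there, which is admissible with $\epsilon^k=0$. □

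A finite run ends at a Pareto–Clarke critical point, so we consider only infinite sequences.

### 4.3. Convergence analysis

We use the following assumption.

**(H)** The set $E=\bigcap_{k\ge1}\Omega_k$ is nonempty.

The completeness assumption of [1] is used there only to obtain (H). Since the sets $\Omega_k$ are nested, closed and convex, every weak subsequential limit of $\{x^k\}$ lies in $E$. In particular, (H) is necessary for weak convergence.

For a fixed $z\in E$ we write
$$D_k=\|x^k-z\|,\quad d_k=\|x^{k+1}-x^k\|,\quad h_i^k=f_i(x^k)-f_i(z)\ge0,\quad\delta_i^k=h_i^k-h_i^{k+1}\ge0 .$$

**Theorem 4.1.** *Let $F$ be locally Lipschitz and quasiconvex, and assume (4.1) and (H). Suppose that $\sigma_k\to0$ and*
$$\sum_{k\ge1}\frac{(\sigma_k^*)^q}{\sqrt k}<\infty,\qquad q=\frac{2^{m+1}-1}{2^{m+1}-2}.\tag{4.2}$$
*Then $\{x^k\}$ converges weakly to a Pareto–Clarke critical point $\bar x$. If $\bar x$ is not a weak Pareto solution, then $\sum_kd_k<\infty$ and the convergence is strong.*

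*Proof.* After discarding finitely many iterates, we may assume $\sigma_k\le\frac12$. Fix $z\in E$. By Proposition 3.2 and $\delta_i^k\le h_i^1$, there is $\bar d\ge1$ with $d_k\le\bar d$ for all $k$.

Choose $L,r_0>0$ so that each $f_i$ is $L$-Lipschitz on $B[z,r_0]$, and enlarge $L$ so that $h_i^1\le Lr_0$ for all $i$. Define
$$J_k(r)=\{i\in I:h_i^{k+1}<Lr\}.$$
If $i\notin J_k(r)$, then $r\le r_0$ and $f_i\le f_i(z)+Lr\le f_i(x^{k+1})$ on $B[z,r]$. Thus Proposition 3.3 applies with $J=J_k(r)$, for every $r>0$.

Fix $n$ and put $R=\bar d+\max_{k\le n+1}D_k$. Call an index $k\le n$ *outward* if $D_{k+1}>D_k$. For such $k$, both $\sigma_k$ and $d_k$ are positive, by Proposition 3.2.

*Step 1: each outward step decreases an objective that is already close to its value at $z$.* Let $k$ be outward and $2\sigma_k\le t\le1$. Apply (3.3) with $r=tR$. Since $D_{k+1}+r+d_k\le2R$, we obtain $td_k<\sigma_kd_k+2\omega$, and hence $\omega>td_k/4$. Thus
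$$\delta_i^k>\frac a{32}t^2d_k^2\quad\text{for some } i\in J_k(tR).\tag{4.3}$$

Put $\tau_k=(2\sigma_k)^{1/N}$ and $t_l=\tau_k^{2^l-1}$ for $l=0,\dots,m$. Then $1=t_0\ge\dots\ge t_m=2\sigma_k$. Apply (4.3) at these $m+1$ values. Two of the resulting indices coincide, and the sets $J_k(t_lR)$ decrease with $l$. Hence there are $i\in I$ and $l\in\{1,\dots,m\}$ such that
$$h_i^{k+1}<LR\,\tau_k^{2^l-1},\qquad d_k^2<\frac{32}a\,\tau_k^{-(2^l-2)}\,\delta_i^k .\tag{4.4}$$
Assign one such pair $(i,l)$ to each outward index.

*Step 2: summation.* For $j\ge0$, let $\mathcal G$ be the set of outward indices that have a given pair $(i,l)$ and satisfy $2^{-j-1}<\tau_k\le2^{-j}$. On $\mathcal G$ we have $2^{-(j+2)N}<\sigma_k\le2^{-jN}$, so $\#\mathcal G\le M_{j+2}$.

Suppose $\mathcal G$ is nonempty, with first element $k_0$. Then
$$\sum_{k\in\mathcal G\setminus\{k_0\}}\delta_i^k\le h_i^{k_0+1}<LR\,2^{-j(2^l-1)} .$$
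Together with (4.4), this gives
$$\sum_{k\in\mathcal G\setminus\{k_0\}}d_k^2\le KR\,2^{-j},\qquad K=\frac{32L\,2^N}a .$$
By the Cauchy–Schwarz inequality,
$$\sum_{k\in\mathcal G}\sigma_kd_k\le2^{-jN}\Big(\bar d+\sqrt{KR\,2^{-j}M_{j+2}}\Big).$$
Sum over $j$ and over the $m^2$ pairs $(i,l)$. Propositions 3.2 and 2.4 yield
$$\sum_{k\le n}(D_{k+1}-D_k)_+\le K'\big(1+\sqrt R\big),$$
where $K'$ does not depend on $n$.

It follows that $R\le\bar d+D_1+K'(1+\sqrt R)$, so $R$ is bounded independently of $n$. Therefore $\sum_k(D_{k+1}-D_k)_+<\infty$, and $\{D_k\}$ converges. Since $z\in E$ was arbitrary, Proposition 2.2 gives $x^k\rightharpoonup\bar x\in E$.

*Step 3: the limit is critical.* If $\bar x$ is a weak Pareto solution, apply Proposition 2.1. Otherwise choose $z\in C$ with $F(z)\prec F(\bar x)$. Then $z\in E$ and $h_i^k\ge f_i(\bar x)-f_i(z)>0$. Hence there is $r>0$ such that $J_k(r)=\emptyset$ for all $k$.

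Since $\sigma_k\to0$ and $\{x^k\}$ is bounded, (3.3) gives $rd_k\le D_k^2-D_{k+1}^2$ for large $k$. Thus $\sum d_k<\infty$ and $x^k\to\bar x$ strongly.

Suppose that $\bar x$ is not critical, and take $y,\beta$ from Proposition 2.1. For large $k$ and small $\tau>0$, the vector $u=\tau(y-x^{k+1})$ is admissible in (3.1), and the maximum there is at most $-\beta\tau/b$. Dividing by $\tau$ and letting $\tau\downarrow0$ gives
$$\beta/b\le\tfrac32d_k\|y-x^{k+1}\| .$$
The right side tends to zero, a contradiction. □

**Remark 4.2.** If $\sum\sigma_k^2<\infty$, the lower bound in (4.1) can be omitted. Indeed, the second inequality of Proposition 3.2 gives $(1-\sigma_k^2/4)D_{k+1}^2\le D_k^2$, so $\{D_k\}$ converges, and Step 3 does not use $a$.

For convex objectives, much larger errors are allowed. The proof adapts the classical energy of the proximal method (see Güler [11]) by giving each objective its own accumulated step size.

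**Theorem 4.2.** *Let $F$ be locally Lipschitz and convex, and assume (4.1) and (H). Suppose that $\sigma_k\to0$ and*
$$\sum_{k\ge1}\frac{(\sigma_k^*)^2}k<\infty.\tag{4.5}$$
*Then $\{x^k\}$ converges weakly to a weak Pareto solution. Moreover, for every $z\in C$,*
$$\Big(\min_{i\in I}\big[f_i(x^k)-f_i(z)\big]\Big)_+=o(1/k).\tag{4.6}$$

*Proof.* Let $\gamma_i^k$ be given by Proposition 3.4 at step $k$, and put
$$\Gamma_i^k=\frac1a+\sum_{j<k}\gamma_i^j,\qquad w_k=\max_i\frac{\gamma_i^k}{\Gamma_i^k}\in(0,1].$$
Fix $i$ and indices $k_1<\dots<k_n$, and write $g_j=a\gamma_i^{k_j}\in[0,1]$. Since $t\le2\log(1+t)$ on $[0,1]$,
$$\sum_{j=1}^n\frac{\gamma_i^{k_j}}{\Gamma_i^{k_j}}\le\sum_{j=1}^n\frac{g_j}{1+g_1+\dots+g_{j-1}}\le2\log(1+n)\le2\sum_{j=1}^n\frac1j .$$
Apply this to the finite set $\{k:\sigma_k^2>t\}$, sum over $i$ and integrate over $t>0$. We obtain
$$\sum_k\sigma_k^2w_k\le2m\sum_j\frac{(\sigma_j^*)^2}j<\infty.\tag{4.7}$$

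Fix $z\in E$ and set $V_k=D_k^2+2\sum_i\Gamma_i^kh_i^k$. By (3.4),
$$V_{k+1}-V_k\le\sigma_kd_kD_{k+1}-2\sum_i\Gamma_i^k\delta_i^k\le\sigma_kd_kD_{k+1}-\frac{d_k^2}{w_k}\le\frac{\sigma_k^2w_k}2V_{k+1}-\frac{d_k^2}{2w_k}.$$
Since $\sigma_k^2w_k/2\le\frac12$, (4.7) shows that $\{V_k\}$ is bounded. Summing the last display then gives $\sum d_k^2/w_k<\infty$. By the Cauchy–Schwarz inequality and (4.7), $\sum\sigma_kd_k<\infty$. Thus $\{D_k\}$ converges by Proposition 3.2, and $x^k\rightharpoonup\bar x\in E$ by Proposition 2.2.

Summing the second inequality in (3.4) and using $\sum_i\gamma_i^k\ge1/b$, we get $\sum_k\min_ih_i^k<\infty$. The terms are nonincreasing, so (4.6) holds for $z\in E$. For $z\in C\setminus E$, the minimum in (4.6) is eventually negative. Finally, $F(\bar x)\preceq F(x^k)$ for all $k$, so (4.6) excludes $F(z)\prec F(\bar x)$. □

### 4.4. Sharpness of the conditions

In both examples $\lambda_k=\sqrt m$ and $e^k=(1,\dots,1)/\sqrt m$, so $\mu_i=1$. The objectives have a common minimizer, so (H) holds.

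**Theorem 4.3.** *Let $m\ge1$, and let $\{\sigma_k\}\subset[0,1)$ be nonincreasing with $\sum_k\sigma_k^q/\sqrt k=\infty$. On $C=H=\ell^2\times\mathbb R^2$ there is a quasiconvex map $F:H\to\mathbb R^m_+$, Lipschitz on bounded sets and vanishing at some point, for which the algorithm can generate an infinite sequence $\{X^k\}$ with $\|X^k\|\to\infty$.*

*Proof.* The $\ell^2$ component of $X^k=(x^k,y^k)$ will converge, while the errors push $y^k$ to infinity along a parabola.

*Step 1: step lengths.* A step that is admissible for a smaller tolerance is admissible for a larger one. We may therefore replace $\sigma_k$ by $\min\{\sigma_k,k^{-1/3}\}$, provided the series still diverges. This is clear if only finitely many terms change. If the $k$-th term changes, then the new terms of the series with index in $(k/2,k]$ sum to at least $\frac k2k^{-q/3-1/2}\ge\frac12$. So the series also diverges if infinitely many terms change.

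Thus we assume $0<\sigma_k\le k^{-1/3}$. Note that $k\le M_l$ exactly when $2^{-lN}<\sigma_k$. Define a positive nonincreasing sequence $\{t_k\}$ and its tails by
$$t_k^2=10^{-4}\sum_{l:M_l\ge k}\frac{2^{-l}}{M_l},\qquad T_k=\sum_{j\ge k}t_j^2 .$$
Then
$$T_k\le10^{-4}\sum_{l:M_l\ge k}2^{-l}\le2\cdot10^{-4}\sigma_k^{1/N}.\tag{4.8}$$
Also $2\sigma_k\ge\sum_{l:M_l\ge k}2^{-lN}$. By Proposition 2.4,
$$2\sum_k\sigma_kt_k\ge\sum_l2^{-lN}\sum_{k\le M_l}t_k\ge10^{-2}S=\infty .$$
Put $\theta_k=\sigma_kt_k/8$. This sequence is nonincreasing and not summable.

*Step 2: the iterates.* Let $\{g_j\}$ be the standard basis of $\ell^2$, and set
$$v_j=t_j\frac{g_j+g_{j+1}}{\sqrt2},\qquad x^k=\sum_{j\ge k}v_j .$$
All products $\langle v_j,v_l\rangle$ are nonnegative, and $2\langle v_j,v_{j+1}\rangle=t_jt_{j+1}\ge t_{j+1}^2$. For $j\ge k$ and $W^2=\sum_{l=k+1}^jt_l^2$, it follows that
$$\sqrt{t_k^2+2W^2}\le\|x^k-x^{j+1}\|\le\min\big\{t_k+\sqrt2W,\ \tfrac1{50}\big\}.\tag{4.9}$$
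The last bound comes from $\|x^k-x^{j+1}\|^2\le2T_1$.

Let $r_j(x)$ be the distance from $x$ to the closed convex set
$$K_j=\{x\in\ell^2:\langle v_l,x-x^{j+1}\rangle\le0\text{ for all }l\le j\}.$$
This set contains $0$ and every $x^k$ with $k>j$. For $k\le j$ we have $x^k-x^{j+1}=v_k+\dots+v_j$, so
$$\langle x^k-x^{j+1},x-x^{j+1}\rangle\le\|x^k-x^{j+1}\|\,r_j(x)\qquad(x\in\ell^2).\tag{4.10}$$
In particular, $r_j(x^k)=\|x^k-x^{j+1}\|$ for $k\le j$.

Choose $y^k=(p_k,p_k^2/2)$ with $0=p_1<p_2<\cdots$ so that the arc of the parabola between $y^k$ and $y^{k+1}$ has length $\theta_k$. Then $\|y^k\|\to\infty$. The signed distance from the tangent at $y^{j+1}$ is
$$\rho_j(y)=\frac{y_2-p_{j+1}y_1+p_{j+1}^2/2}{\sqrt{1+p_{j+1}^2}} .$$
It is affine and $1$-Lipschitz, and it vanishes at $y^{j+1}$. As $j\to\infty$, it tends to $+\infty$ uniformly on bounded sets. Its numerator at $y^k$ is $(p_k-p_{j+1})^2/2$, so
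$$\kappa_j:=\min\Big\{1,\inf_{k\ne j+1}\rho_j(y^k)\Big\}>0 .$$
The parabola has curvature at most $1$. Hence, for $j>k$ and $W$ as above,
$$\rho_j(y^{k+1})\le\frac12\Big(\sum_{l=k+1}^j\theta_l\Big)^2\le\frac{W^2}{128}\sum_{l\le j}l^{-2/3}\le j^{1/3}W^2.\tag{4.11}$$
Put $X^k=(x^k,y^k)$ and $Z=(0,y^1)$.

*Step 3: the objectives.* Define the intended decreases and values, recursively in $i$, by
$$\delta_{1,k}=\tfrac23t_k^2,\qquad h_{i,k}=\sum_{j\ge k}\delta_{i,j},\qquad\delta_{i+1,k}=2t_k^2h_{i,k+1}^2 .$$
Since $h_{i+1,k}\le2T_kh_{i,k}^2$, induction gives $h_{i,k}\le(2T_k)^{2^i-1}$. By (4.8),
$$h_{i,k}\le10^{-3},\qquad h_{m,k}\le\sigma_k/8,\qquad0<\delta_{i,k}\le\tfrac23t_k^2.\tag{4.12}$$
Each $\delta_{i,k}$ is nonincreasing in $k$.

For $X=(x,y)$, let
$$\xi_{i,j}(X)=r_j(x)-h_{i,j+1}\rho_j(y).$$
This function is convex and $2$-Lipschitz. Put $\bar\xi_{i,j}=\xi_{i,j}(X^j)$. Since $r_j(x^j)=t_j$ and $0\le\rho_j(y^j)\le\theta_j$, we have $\delta_{i,j}<t_j/2\le\bar\xi_{i,j}\le t_j$.

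With $\eta_j=\min\{\theta_j,\frac14\min_i\delta_{i,j}\}$, define
$$\chi_{i,j}(s)=\min\{s,\ \delta_{i,j}+\eta_j(s-\bar\xi_{i,j})\}\qquad(s\ge0).$$
This is a $1$-Lipschitz increasing bijection of $[0,\infty)$, and
$$\chi_{i,j}(\bar\xi_{i,j})=\delta_{i,j},\qquad\chi_{i,j}(s)\ge\min\{s,\tfrac34\delta_{i,j}\}.\tag{4.13}$$
Finally, set
$$\varphi_{i,j}=h_{i,j+1}+\chi_{i,j}\big((\xi_{i,j})_+\big)-\frac{(\xi_{i,j})_-}{\max\{\rho_j,\kappa_j\}},\qquad f_i=\max\Big\{0,\ \sup_{j\ge1}\varphi_{i,j}\Big\}.$$

The sublevel set $\{\varphi_{i,j}\le h_{i,j+1}+s\}$ equals $\{\xi_{i,j}\le\chi_{i,j}^{-1}(s)\}$ if $s\ge0$. It equals $\{\xi_{i,j}+|s|\max\{\rho_j,\kappa_j\}\le0\}$ if $s<0$. Both sets are convex, so $f_i$ is quasiconvex.

We have $\varphi_{i,j}(X)=0$ whenever $x\in K_j$ and $\rho_j(y)\ge\kappa_j$. Thus $F(Z)=0$.

On a given ball centred at $Z$, we have $\rho_j\ge1$ for all large $j$. For these $j$, the fraction in $\varphi_{i,j}$ equals $(h_{i,j+1}-r_j/\rho_j)_+$. Since $r_j(x)\le\|x\|$, it is Lipschitz on the ball uniformly in $j$. Each of the finitely many remaining $\varphi_{i,j}$ is also Lipschitz there. Hence the $\varphi_{i,j}$ are uniformly Lipschitz on bounded sets, and $F$ is finite and Lipschitz on bounded sets.

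*Step 4: values and the stopping criterion.* At $X^k$ the functions $\varphi_{i,j}$ behave as follows.

- For $j\le k-2$, $\varphi_{i,j}(X^k)=0$.
- For $j=k-1$ (if $k>1$) and $j=k$, $\varphi_{i,j}(X^k)=h_{i,k}$, by $\xi_{i,k-1}(X^k)=0$ and (4.13).
- For $j>k$, we have $\xi_{i,j}(X^k)\le1$, so $\varphi_{i,j}(X^k)\le h_{i,j}+\eta_j\le h_{i,k}-\frac34\delta_{i,k}$.

Therefore $f_i(X^k)=h_{i,k}$, and $X^{k+1}\in\Omega_k$.

By the uniform Lipschitz bound, only $j=k-1$ and $j=k$ contribute to $f_i$ near $X^k$. Near that point, each of these $\varphi_{i,j}$ is an increasing function of $\xi_{i,j}$ alone, with slope at least $\eta_k$. For these $j$, convexity gives
$$\xi_{i,j}^\circ(X^k;Z-X^k)\le\xi_{i,j}(Z)-\xi_{i,j}(X^k)<0 .$$
Hence $f_i^\circ(X^k;Z-X^k)<0$ for all $i$, and the algorithm does not stop at $X^k$.

*Step 5: the steps are admissible.* Fix $k$ and $X=(x,y)$. Put $U=X-X^{k+1}$ and
$$P=\langle v_k,x-x^{k+1}\rangle-\tfrac12\|U\|^2-\theta_k\|U\| .$$
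We have $\|y^k-y^{k+1}\|\le\theta_k$ and $\frac{\sigma_k}2\|X^k-X^{k+1}\|\ge4\theta_k$. So (3.1) follows once we prove
$$\max_i\big[f_i(X)-h_{i,k+1}\big]+2\theta_k\|U\|\ge P.\tag{4.14}$$

*Case $P>0$.* Suppose that $f_i(X)-h_{i,k+1}<P$ for all $i$. By (4.10) with $j=k$, and since $\rho_k(y)\le\|U\|$,
$$P\le t_k\xi_{i,k}(X)+(t_kh_{i,k+1}-\theta_k)\|U\|-\tfrac12\|U\|^2 .$$
If $P\le\frac34\delta_{i,k}$, then (4.13) forces $\xi_{i,k}(X)<P$. As $t_k\le\frac12$, this gives
$$\tfrac12P\le(t_kh_{i,k+1}-\theta_k)\|U\|-\tfrac12\|U\|^2.\tag{4.15}$$
For $i<m$, (4.15) implies $P\le t_k^2h_{i,k+1}^2\le\frac34\delta_{i+1,k}$.

The definition of $P$ gives $P\le\frac12t_k^2=\frac34\delta_{1,k}$. By induction, (4.15) therefore holds for $i=m$. But $t_kh_{m,k+1}\le\theta_k$ by (4.12), so $P\le0$. This contradiction proves (4.14).

*Case $P\le0$.* We use only $f_m$ and omit the subscript $m$ from $h,\delta,\xi,\varphi$. Let $n\ge k$ be the least index with $\xi_{n+1}(X)>\delta_{n+1}$, and let $n=\infty$ if there is none.

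If $n=k$, then
$$f_m(X)\ge\varphi_{k+1}(X)\ge h_{k+1}-\eta_{k+1}|\xi_{k+1}(X)-\bar\xi_{k+1}|\ge h_{k+1}-2\theta_k\|U\|,$$
which gives (4.14).

Now suppose $n>k$, and take a finite $j$ with $k<j\le n$. Write $W^2=\sum_{l=k+1}^jt_l^2$, $V=\|x^k-x^{j+1}\|$ and $w=\|y-y^{k+1}\|$. We have $\xi_j(X)\le\delta_j\le W^2$ and $h_{j+1}\le j^{-1/3}$. Hence (4.11) gives
$$r_j(x)\le2W^2+h_{j+1}w .$$
By (4.10), $\frac12\|x-x^k\|^2\ge\frac12V^2-Vr_j(x)$. Using (4.9) and $t_kh_{j+1}\le\theta_k$, we obtain
$$\begin{aligned}-P&=\tfrac12\|x-x^k\|^2-\tfrac12t_k^2+\tfrac12w^2+\theta_k\|U\|\\&\ge W^2-2VW^2-(t_k+\sqrt2W)h_{j+1}w+\tfrac12w^2+\theta_kw\\&\ge\big(1-\tfrac1{25}-h_{j+1}^2\big)W^2\ \ge\ \tfrac56W^2 .\end{aligned}$$

If $n=\infty$, let $j\to\infty$. Then $P\le-\frac56T_{k+1}\le-h_{k+1}\le f_m(X)-h_{k+1}$.

If $n<\infty$, take $j=n$. By (4.13), $f_m(X)\ge h_{n+2}+\frac34\delta_{n+1}$. Since $t_{n+1}\le W$, (4.12) gives
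$$f_m(X)-h_{k+1}\ge-\sum_{l=k+1}^n\delta_l-\tfrac14\delta_{n+1}\ge-\tfrac56W^2\ge P .$$

Thus (4.14) holds in every case, and $\{X^k\}$ is generated by the algorithm. □

**Theorem 4.4.** *Let $m\ge1$, and let $\{\sigma_k\}\subset[0,1)$ be nonincreasing with $\sum_k\sigma_k^2/k=\infty$. On $C=H=\ell^2\times\mathbb R$, let*
$$f_1(x,y)=\dots=f_m(x,y)=f(x):=\tfrac12\sum_{j\ge1}2^{-j}x_j^2 .$$
*Then the algorithm can generate an infinite sequence whose norm tends to infinity.*

*Proof.* By Cauchy condensation, $\sum_j\sigma_{2^j}^2=\infty$. Put $c_j=\sigma_{2^j}/\sum_{l=1}^j\sigma_{2^l}^2$. By the Abel–Dini theorem, $c\in\ell^2$ and $\sum_j\sigma_{2^j}c_j=\infty$. Define
$$x_j^k=c_j(1+2^{-j})^{1-k},\qquad y^1=0,\qquad y^{k+1}=y^k+\frac{\sigma_k}2\|x^{k+1}-x^k\| .$$
The point $x^{k+1}$ minimizes $f+\frac12\|\cdot-x^k\|^2$. Hence, for $u=(u_1,u_2)\in H$, the left side of (3.1) is at least
$$(y^{k+1}-y^k)u_2+\frac{\sigma_k}2\|x^{k+1}-x^k\|\,|u_2|\ge0 .$$
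So the steps are admissible. No iterate is critical, since $f$ is convex and $f(x^k)>0=f(0)$.

For $k\le2^j$, the $j$-th coordinate gives $\|x^{k+1}-x^k\|\ge2^{-j}c_j/3$. Summing over the blocks $2^{j-1}<k\le2^j$, we get
$$\lim_ky^k\ge\frac1{12}\sum_j\sigma_{2^j}c_j=\infty .\qquad\square$$

**Corollary 4.3.** *Let $p>0$. Consider all problems with $m$ locally Lipschitz quasiconvex objectives on Hilbert spaces, under (4.1) and (H). The condition $\sum_k\sigma_k^p<\infty$ guarantees weak convergence of the iterates if and only if*
$$p<2+\frac1{2^m-1}.$$
*For convex objectives it does so for every $p$.*

*Proof.* If $\sum\sigma_k^p<\infty$, then $\sigma_k^*=O(k^{-1/p})$. This always gives (4.5), and it gives (4.2) when $p<2q=2+1/N$. For $p\ge2q$, apply Theorem 4.3 to
$$\sigma_k=\tfrac12k^{-1/(2q)}(\log(k+2))^{-1/q}.\qquad\square$$

## 5. Conclusion

Amir and Petrot [1] proved convergence of their algorithm in $\mathbb R^n$ for summable tolerances, and the usual quasi-Fejér argument reaches square summable ones. Under (4.1) and (H), we have shown that the same algorithm converges weakly in every Hilbert space under the strictly weaker condition (4.2). The limit is Pareto–Clarke critical, with no need for pseudoconvexity. For convex objectives, (4.5) suffices.

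Among nonincreasing tolerances, neither condition can be weakened over the class of Hilbert spaces. For locally Lipschitz quasiconvex problems, the critical summability exponent depends on the number of objectives: it is $3$ for one objective, $7/3$ for two, and tends to $2$ as $m$ grows. For convex problems, the condition does not depend on $m$.

## References

1. Amir, F., Petrot, N.: Inexact proximal point algorithm for multiobjective optimization. J. Nonlinear Anal. Optim. 11(1), 59–71 (2020)
2. Apolinário, H.C.F., Papa Quiroz, E.A., Oliveira, P.R.: A scalarization proximal point method for quasiconvex multiobjective minimization. J. Glob. Optim. 64, 79–96 (2016)
3. Bento, G.C., Cruz Neto, J.X., López, G., Soubeyran, A., Souza, J.C.O.: The proximal point method for locally Lipschitz functions in multiobjective optimization with application to the compromise problem. SIAM J. Optim. 28, 1104–1120 (2018)
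4. Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Mordukhovich, B.S., Silva Filho, P.R.: A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces. arXiv:2403.09922 (2024)
5. Bonnel, H., Iusem, A.N., Svaiter, B.F.: Proximal methods in vector optimization. SIAM J. Optim. 15, 953–970 (2005)
6. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
7. Combettes, P.L.: Quasi-Fejérian analysis of some optimization algorithms. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 115–152. North-Holland, Amsterdam (2001)
8. Fan, K., Glicksberg, I., Hoffman, A.J.: Systems of inequalities involving convex functions. Proc. Amer. Math. Soc. 8, 617–622 (1957)
9. Fan, Z., Tang, L., Yang, X.: An inexact proximal gradient method for composite multiobjective optimization with absolute and relative stopping criteria. arXiv:2611.22361 (2026)
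10. Gárciga Otero, R., Iusem, A.N., Svaiter, B.F.: On the need for hybrid steps in hybrid proximal point methods. Oper. Res. Lett. 29, 217–220 (2001)
11. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. 29, 403–419 (1991)
12. Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. 90, 1–25 (2001)
13. Louzeiro, M.S., Serra, R., Vieira, S.: Inexact proximal method on Hadamard manifolds. arXiv:2611.26873 (2026)
14. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73, 591–597 (1967)
15. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14, 877–898 (1976)
16. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. 6, 59–70 (1999)
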